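\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}\textsc{#1.}\par\emph{Given:} #2\par\emph{Question:} #3\end{minipage}}\par\medskip}

\title{On the Parameterized Complexity of Low-Rank Matrix Signing:\\ Worst-Case Tractability and the Exponent $5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a nonnegative $m\times n$ matrix $M$ and an integer $r$, low-rank matrix signing (LRMS) asks for a matrix $Y$ of rank at most $r$ with $|Y|=M$. It is equivalent to exact entrywise power matrix factorization, and so to computing the square root rank. Gillis, Saha, Sicilia and Vandaele (2026) solved LRMS in $2^{\cO(r^3)}(mn)^{\cO(r^2)}$ operations and proved that it is fixed-parameter tractable (FPT) on generic inputs. We show that it is FPT on all inputs: $2^{\cO(r^3)}mn$ operations suffice. For bounded integer entries, we also determine the dependence on $r$, up to logarithmic factors in the exponent. We give a deterministic algorithm with running time $2^{\cO(r^{5/2}\log^2 r)}+\cO(mn)$, and we prove that time $2^{o(r^{5/2})}\operatorname{poly}(m,n)$ is impossible under the exponential time hypothesis, already for entries at most $5$. Finally, we show that LRMS is NP-hard on binary matrices, which answers a question of the same authors.
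\end{abstract}

\section{Introduction}

Deciding whether a matrix is a product $WH$ with inner dimension $r$ only requires Gaussian elimination. The question becomes harder in nonlinear matrix decompositions~\cite{saul}, where a function is applied to each entry of the product. In exact entrywise power matrix factorization (\textsc{ExactEPMF}), one fixes an integer $p\ge1$ and asks whether a given $X\in\R^{m\times n}_{\ge0}$ can be written as
\[
X=|WH|^{\circ p},\qquad W\in\R^{m\times r},\quad H\in\R^{r\times n}.
\]
For $p=1$, the smallest such $r$ is the signless rank of $X$~\cite{goucha}. For $p=2$, it is the square root rank, which bounds the positive semidefinite rank from above and is used to study semidefinite lifts of polytopes~\cite{grt,fawzi}. In all cases the magnitudes $M=X^{\circ 1/p}$ of the entries of $WH$ are known, and only their signs are missing. Finding these signs is the low-rank matrix signing (LRMS) problem.

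Fawzi et al.~\cite{fawzi} proved weak NP-hardness. Gillis, Saha, Sicilia and Vandaele~\cite{gssv} proved strong NP-hardness, with entries in $\{0,1,2,5\}$, and asked whether binary entries suffice. Their main algorithm solves LRMS in
\begin{equation}\label{eq:old}
(mn)^r\, m^{\cO(r^2)}\,2^{\cO(r^3)}\operatorname{poly}(m,n,r)
\end{equation}
operations~\cite[Theorem~3.2]{gssv}. When $M=|WH|$ with factors drawn from a continuous distribution, the cost drops to $2^{\cO(r^3)}mn$ with probability one~\cite[Theorem~3.8]{gssv}. To our knowledge, \eqref{eq:old} is the best worst-case bound in the literature. This leaves two questions. Must the exponent of $mn$ grow with $r$? If not, how fast must the running time grow with $r$?

\subsection{Contribution of the paper}

We answer the first question for all inputs, and the second for matrices with bounded integer entries.
\begin{enumerate}
\item LRMS can be solved in $2^{r^3/2+\cO(r^2)}mn$ operations for every input (Theorem~\ref{thm:fpt}). It is therefore fixed-parameter tractable (FPT) in $r$, with no genericity assumption.
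\item If the entries belong to a fixed finite set of algebraic numbers, which we call an \emph{alphabet}, then LRMS can be solved in time $2^{\cO(r^{5/2}\log^2r)}+\cO(mn)$ (Theorem~\ref{thm:alphabet}).
\item Under the exponential time hypothesis (ETH), the exponent $5/2$ is optimal, already for the alphabet $\{0,1,2,3,5\}$ (Corollary~\ref{cor:eth}).
\item LRMS is NP-hard on binary matrices (Theorem~\ref{thm:binary}).
\end{enumerate}
A nonsingular $r\times r$ block has only $2^{r^2}$ signings, so one might expect the exponent $2$. The third result shows that this guess is too optimistic. For unrestricted entries, our bounds leave the exponent between $5/2$ and $3$. Table~\ref{tab} compares the results with those of~\cite{gssv}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & From \cite{gssv} & This paper\\ \hline
Arbitrary entries & $2^{\cO(r^3)}(mn)^{\cO(r^2)}$ & $2^{\cO(r^3)}mn$\\
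Fixed alphabet & $2^{\cO(r^3)}+\cO(mn)$ & $2^{\cO(r^{5/2}\log^2r)}+\cO(mn)$\\
Lower bound under ETH & $2^{\Omega(r)}$ & $2^{\Omega(r^{5/2})}$\\
NP-hard alphabet & $\{0,1,2,5\}$ & $\{0,1\}$
\end{tabular}
\caption{Worst-case complexity of LRMS. The second and third entries of the middle column are not stated in~\cite{gssv}. They follow from \eqref{eq:old} after deleting repeated rows and columns, and from the reduction in~\cite[Theorem~2.2]{gssv}.}
\label{tab}
\end{table}

\subsection{Proof overview and algorithmic ideas}

\paragraph{The lower bound.}
We store $d^5$ bits at the points of the grid $[d]^5$, using rank $\cO(d^2)$. Rows and columns of the matrix correspond to lines of the grid, and each holds the $d$ bits of its line. An entry must compare two bits when its lines meet, and impose no condition otherwise. The polynomial $xy+\alpha(x-y)+\alpha^2$ does this. On $x,y\in\{\pm1\}$, its absolute value is constant for $\alpha\in\{-1,0,1\}$ and tests whether $x=y$ for $\alpha=2$. Classical permutation routing~\cite{benes} then connects the occurrences of each variable of a formula.

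\paragraph{Arbitrary entries.}
We use the observation from~\cite{gssv} that $(w^\top h)^2$ is linear in $ww^\top$, so that $\binom{r+1}{2}$ suitable rows control all the others. The algorithm of~\cite{gssv} tries every set of rows of this size, and every basis block. We instead try to complete a partial signing, and branch only on a row or column at which the attempt fails. A branch contains $\cO(r^2)$ failures. Adding violated constraints in this way is familiar from Clarkson's work on linear programming~\cite{clarkson}.

\paragraph{Fixed alphabets.}
The previous algorithm guesses about $r$ bits for each of about $r^2$ rows. We reduce this to about $\sqrt r$ bits on average, in two stages.
\begin{enumerate}
\item We divide the candidate vectors into $2^{\cO(\sqrt r\log^2r)}$ types, such that for fixed types $w^\top h$ is a function of $w$ plus a function of $h$. The main tool is the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{rsd}. We apply it after the normalization by John's theorem used in~\cite{lmss} and in work on the log-rank conjecture~\cite{lovett,rothvoss}. Guessing the lattice generated by one factor follows Fiorini, Macchia and Pashkovich~\cite{fmp}.
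\item We guess only the type of each selected row or column, and guess further inner products when they are needed. A branch may make about $r^3$ such guesses. A sampling argument in the style of~\cite{clarkson} shows that they are all determined by $\cO(r^{5/2}\log r)$ bits, which bounds the size of the search tree.
\end{enumerate}

\subsection{Outline and notation of the paper}

Section~\ref{sec:hard} contains the hardness results. Section~\ref{sec:alg} contains the two algorithms and the consequences for \textsc{ExactEPMF}. Section~\ref{sec:concl} concludes, and the appendix proves the lemmas on lattices.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $e_c$ for a unit vector, $\one$ for the all-ones vector and $\otimes$ for the Kronecker product. The entries and submatrices of $A$ are $A(i,j)$ and $A(I,J)$. Absolute values $|A|$ and powers $A^{\circ p}$ are entrywise. A \emph{signing} of $M$ is a real matrix $Y$ with $|Y|=M$. Logarithms are in base $2$, and we assume $r\ge2$ in asymptotic bounds.

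\section{Hardness of LRMS}\label{sec:hard}

We study the following decision problem.

\problem{Low-Rank Matrix Signing (LRMS)}{$M\in\R_{\ge0}^{m\times n}$ and a positive integer $r$.}{does $M$ have a signing of rank at most $r$?}

As in~\cite{gssv}, our reductions start from not-all-equal satisfiability, which we write with signs.

\problem{Monotone NAE-3SAT}{a list $\phi$ of clauses $(a,b,c)\in[q]^3$.}{is there $x\in\{\pm1\}^q$ with $|x_a+x_b+x_c|=1$ for every clause?}

This problem is NP-hard even when the three indices in each clause are distinct~\cite{lovasz}. Both reductions use an identity block to prescribe the magnitudes of the factors.

\begin{lemma}\label{lem:border}
A nonnegative matrix $\left(\begin{smallmatrix}I_r&\bar H\\ \bar W&\bar M\end{smallmatrix}\right)$ has a signing of rank at most $r$ if and only if there are $W,H$ with $|W|=\bar W$, $|H|=\bar H$ and $|WH|=\bar M$.
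\end{lemma}
\begin{proof}
After negating some of the first $r$ rows, a signing has the form $\left(\begin{smallmatrix}I_r&H\\ W&Z\end{smallmatrix}\right)$. Its rank is $r+\operatorname{rank}(Z-WH)$.
\end{proof}

These three conditions are preserved when we negate a row of $W$, a column of $H$, or a \emph{coordinate}, that is, a column of $W$ together with the corresponding row of $H$.

\subsection{NP-hardness for binary matrices}

\paragraph{The reduction.}
Let $\phi$ have distinct indices in each clause. Set $r=q+1$ and number the coordinates $0,\dots,q$. The rows of $\bar W$ are $e_0+e_a$ for $a\in[q]$, followed by $e_1+\dots+e_q$. The matrix $\bar H$ has a column $e_0+e_a+e_b+e_c$ for each clause. Row $a$ of $\bar M$ is $0$ on the clauses containing $a$ and $1$ on the others, and its last row is all ones.

\begin{theorem}\label{thm:binary}
With these blocks, the binary matrix of Lemma~\ref{lem:border} has a signing of rank at most $r$ if and only if $\phi$ is satisfiable. Hence LRMS is NP-hard on binary matrices.
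\end{theorem}
\begin{proof}
\textbf{If part.} Given a satisfying assignment $x$, take $H=\bar H$ and let $W$ have the rows $e_0-e_a$ and $(0,x)$.

\textbf{Only if part.} Take $W,H$ from Lemma~\ref{lem:border}. Negate rows and columns to make all entries in coordinate $0$ nonnegative. Then negate coordinates so that row $a$ of $W$ is $e_0-e_a$. The zeros of $\bar M$ force $H=\bar H$. The last row $(0,x)$ of $W$ therefore satisfies $|x_a+x_b+x_c|=1$ for every clause.
\end{proof}

\subsection{A lower bound under ETH}

We need to impose conditions on the factors by means of vectors whose signs are known. For this we use an intermediate problem.

\problem{Signing with Tests}{sets $\mathcal F,\mathcal G\subseteq\{0,1\}^k$ of \emph{tests}, each test having at most three ones and both sets containing $e_1,\dots,e_k$; and prescribed values in $\{0,1,2,5\}$ for
\[
|w_i^\top h_j|,\quad |w_i^\top f|,\quad |g^\top h_j|\qquad(i\in[m],\ j\in[n],\ f\in\mathcal F,\ g\in\mathcal G),
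\]
those for the tests $e_c$ being in $\{0,1\}$.}{are there $w_i,h_j\in\R^k$ that attain all the prescribed values?}

\begin{lemma}\label{lem:tests}
\textsc{Signing with Tests} reduces in polynomial time to LRMS with $r=3k$, entries in $\{0,1,2,3,5\}$, and $\cO(m+n+|\mathcal F|+|\mathcal G|)$ rows and columns.
\end{lemma}
\begin{proof}
Consider the following rows and columns in $\R^{3k}$, and their products. Here $c,c'\in[k]$, $f\in\mathcal F$ and $g,g'\in\mathcal G$.
\[
\begin{array}{c|cccc}
&(e_{c'},e_{c'},e_{c'})&(0,f,0)&(-g',g',g')&(h_j,0,h_j)\\ \hline
(e_c,0,e_c)&2e_c^\top e_{c'}&0&0&2h_j(c)\\
(0,e_c,e_c)&2e_c^\top e_{c'}&f(c)&2g'(c)&h_j(c)\\
(0,\one,0)&1&\one^\top f&\one^\top g'&0\\
(0,0,g)&g(c')&0&g^\top g'&g^\top h_j\\
(w_i,w_i,0)&2w_i(c')&w_i^\top f&0&w_i^\top h_j
\end{array}
\]
The instance prescribes the absolute values of all these vectors and products. They define $\bar W$, $\bar H$ and $\bar M$ in Lemma~\ref{lem:border}, and a solution of the instance gives suitable $W,H$.

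Conversely, let $W,H$ have these absolute values. Negate coordinates of the second block so that the row $(0,\one,0)$ has the displayed signs. Negate columns, and then coordinates of the other two blocks, so that all columns $(e_c,e_c,e_c)$ do too. We now use the following fact: if $|u^\top v|=|u|^\top|v|$, then all nonzero terms $u(c)v(c)$ have the same sign. Up to negating whole rows and columns, it gives in turn:
\begin{itemize}
\item The rows $(e_c,0,e_c)$ and $(0,e_c,e_c)$ are as displayed, by their products with $(e_c,e_c,e_c)$.
\item The columns $(0,f,0)$ are as displayed, by their products with $(0,\one,0)$.
\item The columns of the third kind have the form $(*,g,g)$, by their products with $(0,\one,0)$ and $(0,e_c,e_c)$.
\item The rows $(0,0,g)$ are as displayed, by their products with $(*,g,g)$.
\item The remaining rows and columns have the forms $(w_i,w_i,0)$ and $(h_j,0,h_j)$, by their products with $(e_c,e_c,e_c)$ and $(e_c,0,e_c)$, respectively.
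\end{itemize}
The table now shows that these $w_i,h_j$ attain the prescribed values.
\end{proof}

Let $\Omega=[d]^5$. A \emph{line} of direction $\nu\in[5]$ is a set of $d$ points that differ only in coordinate $\nu$. We index its points by that coordinate, so that $x\in\{\pm1\}^d$ assigns a sign to each of them.

\begin{lemma}\label{lem:gadget}
Fix two directions $\nu\ne\nu'$. For lines $\lambda,\lambda'$ of these directions and $x,y\in\{\pm1\}^d$, there are explicit vectors $U(\lambda,x),V(\lambda',y)\in\R^{(4d+1)^2}$ and numbers $\mu(\lambda,\lambda')\in\{1,2,5\}$ such that
\[
|U(\lambda,x)^\top V(\lambda',y)|=\mu(\lambda,\lambda')
\]
if and only if the lines are disjoint or $x$ and $y$ agree at their common point.
\end{lemma}
\begin{proof}
Let $s$ be coordinate $\nu'$ of $\lambda$ and let $t$ be coordinate $\nu$ of $\lambda'$. Let $g,g'\in[d]^3$ be the coordinates of the two lines in the three other directions. Put
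\[
\xi=(e_{g_1},e_{g_2},e_{g_3},1),\qquad \eta=(e_{g'_1},e_{g'_2},e_{g'_3},-1),\qquad \alpha=\xi^\top\eta\in\{-1,0,1,2\}.
\]
The lines meet exactly when $\alpha=2$, and the signs at their common point are then $x_t$ and $y_s$. Define $\mu=1+\alpha^2$ and
\begin{equation}\label{eq:UV}
U=(x\otimes e_s,\ x\otimes\xi,\ e_s\otimes\xi,\ \xi\otimes\xi),\qquad
V=(e_t\otimes y,\ e_t\otimes\eta,\ -y\otimes\eta,\ \eta\otimes\eta).
\end{equation}
Then $U^\top V=x_ty_s+\alpha(x_t-y_s)+\alpha^2$. If $x_t=y_s$, this equals $\mu$. Otherwise
\[
(U^\top V)^2=(\alpha^2-1\pm2\alpha)^2=\mu^2\pm4\alpha(\alpha^2-1),
\]
which equals $\mu^2$ exactly when $\alpha\ne2$.
\end{proof}

The next lemma is the standard routing argument~\cite{benes}.

\begin{lemma}\label{lem:route}
Every permutation $\pi$ of $\Omega$ is a product $\pi_1\cdots\pi_9$, computable in polynomial time, whose factors preserve every line of direction $1,2,3,4,5,4,3,2,1$, respectively.
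\end{lemma}
\begin{proof}
Write $\Omega=[d]\times\Omega'$. For each $\omega\in\Omega$, join the $\Omega'$-part of $\omega$ to that of $\pi(\omega)$. This gives a $d$-regular bipartite multigraph, which has a proper edge coloring with colors $[d]$ by K\H{o}nig's theorem. First replace the first coordinate of each $\omega$ by its color, then correct its $\Omega'$-part, and finally correct its first coordinate. All three moves are permutations. The middle one preserves each slice $\{u\}\times\Omega'$, and we decompose it recursively in all slices at once.
\end{proof}

\paragraph{The reduction.}
Let $\phi$ have $C$ clauses, now allowing repeated indices in a clause. Let $d$ be the least multiple of $3$ with $d^5\ge3C$, and repeat clauses until there are $d^5/3$ of them. Split each line of direction $1$ into consecutive triples, assign one clause to each triple, and label the three points by its variables. Let $\pi$ be a permutation whose cycles are the sets of points with a common label. Then $\phi$ is satisfiable if and only if some $z:\Omega\to\{\pm1\}$ is invariant under $\pi$ and nonconstant on each triple.

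Apply Lemma~\ref{lem:route}, and let $\pi_{10}$ be the identity. We use ten \emph{layers}, arranged in a cycle, with directions $1,2,3,4,5,4,3,2,1,2$. Consecutive layers have different directions. Layer $\ell$ has one unknown vector for each line $\lambda$ of its direction. The vectors of odd layers are the $w_i$, and those of even layers are the $h_j$.

Let $\rho$ be the permutation of $[d]$ that $\pi_\ell$ induces on $\lambda$. The \emph{intended form} of the vector of $\lambda$ depends on an input $x\in\{\pm1\}^d$, and on the output $x'$ given by $x'_t=x_{\rho(t)}$.
\begin{itemize}
\item Each layer has a private block of $(d+1)^2$ coordinates. There the vector is $(1,x,x',x'')$, where $x''_{u,t}=x_u$ if $\rho(t)=u$ and $x''_{u,t}=0$ otherwise. We call the first $2d+1$ coordinates the \emph{registers} of the layer.
\item Layers $\ell$ and $\ell+1$ share a block of $(4d+1)^2$ coordinates. There the odd layer uses $U$ and the even layer uses $V$, for the directions of these two layers. Layer $\ell$ inserts its output, and layer $\ell+1$ its input.
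\item The vector is zero outside its private block and its two shared blocks.
\end{itemize}
The total dimension is $k=\Theta(d^2)$.

Besides the unit vectors, we use the following tests. Let $c$ be a coordinate in one of the three blocks of layer $\ell$, other than a register. By~\eqref{eq:UV}, every intended vector $v$ of the layer satisfies $v(c)=\gamma v(c')$ for a register $c'$ that depends only on $c$ and $\ell$. The coefficient $\gamma\in\{0,\pm1\}$ may depend on the line, but not on $x$. We add the test $e_c+e_{c'}$, with prescribed value $|1+\gamma|$. For $x''_{u,t}$ we do this twice, with the registers $x_u$ and $x'_t$. For layer $1$, we also add the tests that compute $x_{3u-2}+x_{3u-1}+x_{3u}$, with prescribed value $1$.

Tests of odd layers go into $\mathcal F$, and tests of even layers into $\mathcal G$. Distinct layers of equal parity have no block in common, and we prescribe the value $0$ for these tests on the other layers. For the unit tests we prescribe the magnitudes of the intended form. Finally, we prescribe $|w_i^\top h_j|=\mu(\lambda,\lambda')$ for consecutive layers, and $0$ otherwise.

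\begin{theorem}\label{thm:reduction}
This instance of \textsc{Signing with Tests} is feasible if and only if $\phi$ is satisfiable. Hence \textsc{Monotone NAE-3SAT} with $C$ clauses reduces in polynomial time to LRMS with $r=\Theta(C^{2/5})$, with $m,n=\cO(r^2)$ and with entries in $\{0,1,2,3,5\}$.
\end{theorem}
\begin{proof}
Suppose first that all vectors have the intended form. The inputs of layer $\ell$ define a function $z_\ell:\Omega\to\{\pm1\}$. Each point lies on one line of each direction. By Lemma~\ref{lem:gadget}, the conditions on $|w_i^\top h_j|$ are therefore equivalent to
\begin{equation}\label{eq:layers}
z_{\ell+1}(\omega)=z_\ell(\pi_\ell(\omega))\qquad(\omega\in\Omega,\ \ell\in[10]),\qquad\text{where }z_{11}=z_1 .
\end{equation}
For a given $z_1$, these equations can be solved exactly when $z_1$ is invariant under $\pi_1\cdots\pi_{10}=\pi$.

\textbf{If part.} Take $z_1$ invariant under $\pi$ and nonconstant on each triple, and solve~\eqref{eq:layers}. The corresponding intended vectors attain all the prescribed values.

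\textbf{Only if part.} Take a solution. By the unit tests, each vector $v$ has the intended magnitudes, and we negate it if necessary so that its first register is $1$. The equations $|v(c')|=1$, $|v(c)|=|\gamma|$ and $|v(c)+v(c')|=|1+\gamma|$ imply $v(c)=\gamma v(c')$. In particular, the two tests for $x''_{\rho(t),t}$ give $x'_t=x_{\rho(t)}$. So every vector has the intended form. By~\eqref{eq:layers}, $z_1$ is invariant under $\pi$, and by the additional tests of layer $1$ it is nonconstant on each triple.

There are $10d^4$ vectors and $\cO(d^2)$ tests, with $d=\Theta(C^{1/5})$. The second claim follows from Lemma~\ref{lem:tests}.
\end{proof}

ETH states that, for some $\delta>0$, 3-SAT on $q$ variables cannot be solved in time $\cO(2^{\delta q})$. By the sparsification lemma, it implies that 3-SAT with $C$ clauses cannot be solved in time $2^{o(C)}$~\cite{ipz}.

\begin{corollary}\label{cor:eth}
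Under ETH, no algorithm solves LRMS over the alphabet $\{0,1,2,3,5\}$ in time $2^{o(r^{5/2})}\operatorname{poly}(m,n)$, or even in time $2^{o(r^{5/2})}(mn)^{\cO(r^2)}$.
\end{corollary}
\begin{proof}
The usual reduction from 3-SAT to \textsc{Monotone NAE-3SAT} has linear size. It replaces $l_1\vee l_2\vee l_3$ by the not-all-equal clauses $(l_1,l_2,u)$ and $(\neg u,l_3,f)$, where $u$ is new and $f$ is a common variable that stands for false. It then replaces each $\neg x$ by a new variable $\bar x$ and adds the clause $(x,x,\bar x)$. On the instances of Theorem~\ref{thm:reduction}, the stated running time is $2^{o(r^{5/2})+\cO(r^2\log r)}=2^{o(C)}$.
\end{proof}

\paragraph{Discussion.}
Under ETH, the factor $2^{\cO(r^3)}$ in~\eqref{eq:old} therefore cannot be replaced by $2^{\cO(r^2)}$. The hard instances contain $I_r$, so the difficulty remains when a basis block and its signs are known.

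\section{FPT algorithms for LRMS and implications for ExactEPMF}\label{sec:alg}

Both algorithms rely on the following form of the linearization in~\cite{gssv}:
\begin{equation}\label{eq:lift}
ww^\top=\sum_l\beta_l\,w_lw_l^\top\quad\Longrightarrow\quad (w^\top h)^2=\sum_l\beta_l\,(w_l^\top h)^2\ \text{ for all }h.
\end{equation}

\subsection{An FPT algorithm for all matrices}

As in~\cite{gssv}, we count arithmetic operations and comparisons of real numbers.

\begin{theorem}\label{thm:fpt}
There is a deterministic algorithm that, for every $M\in\R_{\ge0}^{m\times n}$ and every $r$, finds a signing of rank at most $r$ or reports that none exists, in $2^{r^3/2+\cO(r^2)}mn$ operations.
\end{theorem}
\begin{proof}
We explore a tree. A node consists of sets $P\subseteq[m]$ and $J\subseteq[n]$ with $|J|\le r$, and a signing $A$ of $M(P,J)$ with linearly independent columns. The root has $P=J=\emptyset$, and empty inner products are zero. At each node we do the following.

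\medskip\noindent\textbf{Step 1: Completing the columns.}
For each $j\in[n]$, look for $h_j\in\R^J$ with $|Ah_j|=M(P,j)$. It suffices to try the $2^{|J|}$ sign patterns on a row basis of $A$. Suppose that this fails for some $j$. Then $j\notin J$, and every signing of $M(P,j)$ is independent of the columns of $A$. If $|J|=r$, discard the node. Otherwise add $j$ to $J$, with one child for each signing of $M(P,j)$.

\medskip\noindent\textbf{Step 2: Completing the rows.}
If Step~1 found all the $h_j$, look for each $i\in[m]$ for a signing $w_i$ of $M(i,J)^\top$ with $|w_i^\top h_j|=M(i,j)$ for all $j\in[n]$. If all exist, output the matrix $(w_i^\top h_j)$, which is a signing of rank at most $r$. Otherwise take an $i$ that fails. It is not in $P$, since the rows of $A$ are valid choices. Add $i$ to $P$, with one child for each signing of $M(i,J)$.

\medskip\noindent\textbf{Length of a branch.}
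Let $w_l^\top$, $l\in P$, be the rows of $A$, and let $D$ be the dimension of the span of the $w_lw_l^\top$. Then $D\le\binom{r+1}2$. Adding a row cannot decrease $D$. Neither can adding a column, since the old matrices $w_lw_l^\top$ are submatrices of the new ones.

Suppose that Step~2 adds row $i$ with a signing $w$ that does not increase $D$, say $ww^\top=\sum_{l\in P}\beta_lw_lw_l^\top$. Since $i$ failed, some $j$ has $|w^\top h_j|\ne M(i,j)$. By~\eqref{eq:lift}, every $h$ with $|Ah|=M(P,j)$ satisfies
\[
(w^\top h)^2=\sum_{l\in P}\beta_lM(l,j)^2=(w^\top h_j)^2\ne M(i,j)^2 .
\]
So Step~1 fails at this child. Step~1 fails at most $r+1$ times on a branch, and hence
\[
|P|\le\binom{r+1}2+r+1=\binom{r+2}2 .
\]

\medskip\noindent\textbf{Correctness.}
Let $Y$ be a signing of rank at most $r$, and follow the branch on which $A=Y(P,J)$. If a node on it were discarded, $Y(P,J\cup\{j\})$ would have rank $r+1$. The branch is finite, so it ends with an output.

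\medskip\noindent\textbf{Running time.}
A branch guesses the sign of each entry of its last matrix $A$ once. The tree thus has at most $2^{r\binom{r+2}2}$ leaves, and its depth is $\cO(r^2)$. Steps~1 and~2 cost $2^rr^{\cO(1)}mn$ operations per node.
\end{proof}

For rational entries of bit size $b$, the algorithm only solves linear systems of order at most $r$ and takes inner products. All numbers have $r^{\cO(1)}b$ bits, so it is also FPT in the Turing model.

\subsection{A faster algorithm for fixed alphabets}

Fix a finite set $\Sigma$ of nonnegative real algebraic numbers. In this subsection, the constants in $\cO(\cdot)$ depend on $\Sigma$, and time is measured on a random access machine.

\subsubsection{Dictionaries and types}

A \emph{dictionary} is a triple $(\cW,\cH,L)$ of two finite sets and a subspace of $\R^k$. It \emph{covers} $Y$ if $Y(i,j)=w_i^\top h_j$ for some $w_i\in\cW$ and $h_j\in\cH$. The \emph{type} of $w\in\cW$ is its orthogonal projection on $L^\perp$, and the type of $h\in\cH$ is its projection on $L$. If $w$ has type $a$ and $h$ has type $b$, then
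\begin{equation}\label{eq:add}
w^\top h=w^\top b+a^\top h .
\end{equation}
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:dict}
In time $2^{\cO(r^2\log r)}$ one can compute a list of dictionaries such that every matrix of rank at most $r$ with entries in $\Sigma\cup(-\Sigma)$ is covered by one of them. Each has the following properties.
\begin{enumerate}
\item[(D1)] $k=\cO(r)$, $|\cW|,|\cH|\le2^{\cO(r\log r)}$, and the products $w^\top h$ take $r^{\cO(1)}$ values.
\item[(D2)] The vectors of $\cW$ and $\cH$ have $2^{\cO(\sqrt r\log^2r)}$ types.
\item[(D3)] The matrix $(w^\top h)_{w\in\cW,h\in\cH}$ has rank at most $r$.
\end{enumerate}
\end{lemma}

\subsubsection{Searching a dictionary}

Fix $M$ and one of these dictionaries, and put $N=\binom{k+1}2$. We again explore a tree. At a node, some rows and columns of $M$ are \emph{active}; at the root, none is. Each active row $i$ has a nonempty list $R_i\subseteq\cW$ of vectors of one type $a_i$. Each active column $j$ has a nonempty list $C_j\subseteq\cH$ of vectors of one type $b_j$. Every node satisfies
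\begin{equation}\label{eq:inv}
|w^\top h|=M(i,j)\qquad\text{for all active }i,j\text{ and all }w\in R_i,\ h\in C_j .
\end{equation}
Except where we branch, all choices below take the first possibility in a fixed order.

\medskip\noindent\textbf{Step 1: Selecting a row or column.}
For each $j\in[n]$, look for $\hat h_j\in\cH$ with $|w^\top\hat h_j|=M(i,j)$ for all active $i$ and all $w\in R_i$. If this fails for some column, select it. Otherwise, for each $i\in[m]$, look for $\hat w_i\in\cW$ with $|\hat w_i^\top\hat h_j|=M(i,j)$ for all $j\in[n]$. If this fails for some row, select it. If nothing fails, output $(\hat w_i^\top\hat h_j)$. An active row or column never fails, since any member of its list will do.

\medskip\noindent\textbf{Step 2: Guessing its type.}
Activate the selected row or column. If this gives more than $N$ active rows or more than $N$ active columns, abandon the branch. Otherwise branch over its type, and let its list contain all vectors of that type.

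\medskip\noindent\textbf{Step 3: Restoring~\eqref{eq:inv}.}
Treat the active pairs $(i,j)$ that contain the new row or column, in the order in which their other members were activated. For each pair:
\begin{enumerate}
\item[(a)] If $w^\top b_j$ is nonconstant on $R_i$ and $a_i^\top h$ is nonconstant on $C_j$, call $(i,j)$ a \emph{query}. Branch over the two values, which we call its first and second \emph{answers}, and keep only the vectors that attain them.
\item[(b)] Now one of the two functions is constant. If $w^\top b_j$ is constant on $R_i$, then by~\eqref{eq:add} the product $w^\top h$ does not depend on $w\in R_i$ for $h\in C_j$. Delete from $C_j$ all $h$ with $|w^\top h|\ne M(i,j)$. Otherwise delete from $R_i$ in the symmetric way.
\end{enumerate}
The children of the node are the outcomes of Steps~2 and~3 in which no list is empty. Lists only shrink, so the children satisfy~\eqref{eq:inv}.

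\begin{lemma}\label{lem:correct}
Every output is a signing of $M$ of rank at most $r$. If the dictionary covers a signing of $M$, there is an output.
\end{lemma}
\begin{proof}
The first claim follows from (D3). For the second, let $|w_i^\top h_j|=M(i,j)$ with $w_i\in\cW$ and $h_j\in\cH$. Follow the branch that takes its types and answers from these vectors. They are never deleted from their lists.

Let $j$ be a column such that $h_jh_j^\top=\sum_l\beta_lh_lh_l^\top$, the sum being over active columns. For active $i$ and $w\in R_i$, \eqref{eq:lift} and~\eqref{eq:inv} give
\[
(w^\top h_j)^2=\sum_l\beta_lM(i,l)^2=(w_i^\top h_j)^2=M(i,j)^2,
\]
so $j$ is not selected. Next, suppose that all $\hat h_j$ exist and that $w_iw_i^\top=\sum_l\beta_lw_lw_l^\top$, the sum being over active rows. For every $j$,
\[
(w_i^\top\hat h_j)^2=\sum_l\beta_lM(l,j)^2=(w_i^\top h_j)^2=M(i,j)^2,
\]
so $i$ is not selected. Hence the matrices $w_iw_i^\top$ of the activated rows are linearly independent, and likewise for the columns. The limit $N$ is never exceeded, and the branch ends with an output.
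\end{proof}

\subsubsection{The size of the search tree}

\begin{lemma}\label{lem:count}
If $m,n\le2^{\cO(r)}$, the tree has $2^{\cO(r^{5/2}\log^2r)}$ nodes.
\end{lemma}
\begin{proof}
We encode each node with $\cO(r^{5/2}\log^2r)$ bits. A decoder who knows $M$ and the dictionary will recover the node by replaying the path from the root, for which it needs the types and the answers.

Fix a node. Number its active rows $1,2,\dots$ in order of activation, do the same for the columns, and write $M(i,j)$ for the corresponding entries. A pair is treated when the later of its two members is activated. By the order used in Step~3, the pairs in a fixed column are treated by increasing row number, and those in a fixed row by increasing column number.

The encoding starts with the numbers of active rows and columns and all their types. By (D2) this takes $\cO(r^{5/2}\log^2r)$ bits. Choose $w_i\in R_i$ and $h_j\in C_j$ from the lists at the node. These vectors belong to all earlier versions of the lists, so the answers to a query $(i,j)$ are $w_i^\top b_j$ and $a_i^\top h_j$. We show how to encode the first answers with $\cO(r^{5/2}\log r)$ more bits. Exchanging rows and columns gives the same for the second answers.

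\medskip\noindent\textbf{Part 1: A vector for each query.}
Just before a query $(i,j)$, the list $C_j$ contains some $h$ with $a_i^\top h\ne a_i^\top h_j$. Put $z_{ij}=h_j-h\in L^\perp$. Then:
\begin{enumerate}
\item[(i)] $a_i^\top z_{ij}\ne0$.
\item[(ii)] If $l<i$ and $(l,j)$ is a query, then $a_l^\top z_{ij}=0$.
\item[(iii)] If $l<i$ and $a_l^\top z_{ij}\ne0$, then $a_l^\top z_{ij}=2w_l^\top h_j$.
\end{enumerate}
Indeed, $h$ and $h_j$ both survived the treatment of $(l,j)$. This gives (ii), and also $w_l^\top h=\pm w_l^\top h_j$. Since $a_l^\top z_{ij}=w_l^\top z_{ij}$, (iii) follows.

\medskip\noindent\textbf{Part 2: A short record for each column.}
For an active column $j$, let
\[
T_j=\{l:\ a_l^\top z_{ij}\ne0\text{ for some query }(i,j)\text{ with }i>l\}.
\]
The \emph{record} of $j$ consists of its number, its position in $M$, the vector $h_j$, the set $T_j$, and the signs $\sigma_{lj}$ of $w_l^\top h_j$ for $l\in T_j$. We claim that, given the types, it takes $\cO(r\log r)$ bits. This is clear for the first three items.

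To describe $T_j$, scan the active rows $l\notin T_j$ in increasing order. Mark $l$ if $a_l$ is not in the span of the types of the rows already marked. At most $k$ rows are marked. Every $l\notin T_j$ satisfies
\[
a_l\in\operatorname{span}\{a_{l'}:\ l'\le l,\ l'\text{ marked}\}.
\]
Conversely, this condition implies $l\notin T_j$, because each such $a_{l'}$ is orthogonal to all $z_{ij}$ with $i>l$. So the marked rows determine $T_j$.

To describe the signs, let $z=\sum_i\tau^iz_{ij}$, where the sum is over the queries in column $j$ and $\tau$ is large. For $l\in T_j$, the sign of $a_l^\top z$ is that of the last nonzero term $a_l^\top z_{ij}$. This term has $i>l$, so by (iii) its sign is $\sigma_{lj}$. The signs are thus part of the sign pattern of the known linear forms $a_l^\top z$ at one point of $\R^k$. Now $N$ linear forms on $\R^k$ have at most $(2N+1)^k$ sign patterns, by the usual recurrence $F(N,k)\le F(N-1,k)+2F(N-1,k-1)$. This proves the claim.

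Once row $l\in T_j$ has been activated in the replay, the decoder knows its position in $M$. From the record of $j$ it can then compute
\begin{equation}\label{eq:record}
w_l^\top b_j=\sigma_{lj}M(l,j)-a_l^\top h_j ,
\end{equation}
even if column $j$ has not yet been activated.

\medskip\noindent\textbf{Part 3: Choosing the records.}
Order the queries by setting $(i',j')\prec(i,j)$ if $i'>i$, or if $i'=i$ and $j'<j$. Given a set $S$ of active columns, call a query $(i,j)$ \emph{exceptional} if
\[
z_{ij}b_j^\top\notin\operatorname{span}\{z_{i'j'}b_{j'}^\top:\ (i',j')\prec(i,j),\ j'\in S\cup\{j\}\}.
\]
Let $E$ be the number of exceptional queries. Those with $j\in S$ give linearly independent $k\times k$ matrices, so there are at most $k^2$ of them.

Put each active column in $S$ independently with probability $\theta=k^{-1/2}$. The event that $(i,j)$ is exceptional is independent of the event $j\in S$. Hence $\theta\,\mathbb E[E]\le k^2$, and
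\[
\mathbb E\big[k|S|+E\big]\le k\theta N+k^2/\theta\le2k^{5/2}.
\]
Fix $S$ with $k|S|+E\le2k^{5/2}$. We add to the encoding the records of the columns in $S$, and the exceptional queries with their first answers. Given the types, an answer has $r^{\cO(1)}$ possible values, by~\eqref{eq:add} and (D1). The total cost is $\cO(r^{5/2}\log r)$ bits.

\medskip\noindent\textbf{Part 4: Decoding the other answers.}
Suppose that the replay reaches a query $(i,j)$ that is not exceptional. Multiplying the corresponding linear dependence on the left by $a_i^\top$ gives
\[
(a_i^\top z_{ij})\,b_j=\sum_{(i',j')\prec(i,j),\ j'\in S\cup\{j\}}\beta_{i'j'}\,(a_i^\top z_{i'j'})\,b_{j'} .
\]
The coefficient on the left is nonzero by (i). The terms on the right are of three kinds.
\begin{itemize}
\item If $j'=j$, then $i'>i$, and the term vanishes by (ii).
\item If $i'=i$, then $j'<j$, and $w_i^\top b_{j'}$ is an earlier answer.
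\item Otherwise $i'>i$ and $j'\in S$. The term vanishes unless $i\in T_{j'}$, in which case $w_i^\top b_{j'}$ is given by~\eqref{eq:record}.
\end{itemize}
So $b_j$ lies in the span of the types $b_{j'}$ for which the decoder already knows $w_i^\top b_{j'}$. Any expression of $b_j$ in terms of them yields $w_i^\top b_j$. The decoder can therefore replay the whole path, and the encoding is injective.
\end{proof}

The encoding is used only in the analysis. The algorithm simply visits the tree.

\begin{theorem}\label{thm:alphabet}
For every fixed alphabet $\Sigma$, there is a deterministic algorithm that, given $M\in\Sigma^{m\times n}$ and $r$, finds a signing of rank at most $r$ or reports that none exists, in time $2^{\cO(r^{5/2}\log^2r)}+\cO(mn)$.
\end{theorem}
\begin{proof}
Delete repeated rows and columns by radix sort, in time $\cO(mn)$. A signing of the smaller matrix extends, by copying, to a signing of $M$ with the same rank. In a matrix of rank at most $r$, a row is determined by its entries in at most $r$ basis columns, and similarly for columns. So we answer no if more than $(2|\Sigma|)^r$ rows or columns remain.

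Otherwise we search each dictionary of Lemma~\ref{lem:dict}. This is correct by Lemma~\ref{lem:correct}. Each query in Step~3 lowers the affine dimension of the new list, so there are at most $k$ queries between a node and any outcome of that step. Each has $r^{\cO(1)}$ pairs of answers. Processing a node, including the outcomes with an empty list, thus takes $2^{\cO(r\log r)}$ operations. They are performed exactly in the fixed number field $\Q(\Sigma)$, on numbers with $r^{\cO(1)}$ bits. The bound follows from Lemma~\ref{lem:count}.
\end{proof}

\subsection{Complexity of ExactEPMF}

\begin{corollary}
Fix an integer $p\ge1$; the case $p=2$ is the square root rank.
\begin{enumerate}
\item Given exact $p$th roots, \textsc{ExactEPMF} can be solved in $2^{\cO(r^3)}mn$ operations for every input.
\item For entries in $\{0,1,\dots,B\}$ with $B$ fixed, it can be decided in time $2^{\cO(r^{5/2}\log^2r)}+\cO(mn)$. If $B\ge5^p$ and ETH holds, it cannot be decided in time $2^{o(r^{5/2})}\operatorname{poly}(m,n)$.
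\item It is NP-hard on binary matrices.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $X=|WH|^{\circ p}$ exactly when $WH$ is a signing of $X^{\circ1/p}$. The upper bounds follow from Theorem~\ref{thm:fpt}, and from Theorem~\ref{thm:alphabet} with $\Sigma=\{0,1,2^{1/p},\dots,B^{1/p}\}$. The lower bounds follow from Corollary~\ref{cor:eth} and Theorem~\ref{thm:binary} with $X=M^{\circ p}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For each fixed rank, LRMS and \textsc{ExactEPMF} can be solved with a number of operations linear in the number of entries, on every input (Theorem~\ref{thm:fpt}). For a fixed alphabet containing $\{0,1,2,3,5\}$, the optimal dependence of LRMS on the rank is $2^{r^{5/2+o(1)}}$ under ETH (Theorem~\ref{thm:alphabet} and Corollary~\ref{cor:eth}). Binary inputs are already NP-hard (Theorem~\ref{thm:binary}).

We have not determined the exponent for unrestricted entries. The bound on the number of types uses lattices, and does not apply to arbitrary real numbers. It also remains open whether the factor $\log^2r$ can be removed, and what the optimal exponent is for binary matrices.

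\appendix
\section{Lemmas for the construction of the dictionaries}\label{app}

The determinant of a lattice $\Lambda$ is its covolume in its own span, with $\det\{0\}=1$. The dual $\Lambda^*$ consists of the vectors in that span whose products with all of $\Lambda$ are integers. We use the following theorem.

\begin{theorem}[Reverse Minkowski theorem~\cite{rsd}]\label{thm:rm}
Let $\Lambda\subset\R^k$ be a lattice all of whose sublattices have determinant at least $1$, and let $t=10(\log k+2)$. Then $\sum_{y\in\Lambda}e^{-\pi t^2\|y\|^2}\le3/2$.
\end{theorem}

In particular, such a lattice has at most $\kappa(k,\gamma)=\frac32e^{\pi t^2\gamma}$ points with $\|y\|^2\le\gamma$. For a general lattice, we cut at a sublattice of least determinant, as in the canonical filtration~\cite{grayson,rsd}.

\begin{lemma}\label{lem:split}
For every lattice $\Lambda$ of rank $k$ in $\R^k$ and every $\gamma>0$, there is a subspace $L$ with the following property. The points of $\Lambda$ with squared norm at most $\gamma$ lie in at most $\kappa(k,\gamma)$ cosets of $L$, and those of $\Lambda^*$ lie in at most $\kappa(k,\gamma)$ cosets of $L^\perp$.
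\end{lemma}
\begin{proof}
Let $\Lambda_1$ have the least determinant among all sublattices of $\Lambda$, including $\{0\}$. The minimum exists, since the determinants in rank $l$ are norms of vectors of the lattice $\bigwedge^l\Lambda$. Let $L$ be the span of $\Lambda_1$. By minimality, $\Lambda_1=\Lambda\cap L$.

The projection of $\Lambda$ on $L^\perp$ is a lattice. A sublattice of it with preimage $\Lambda'\subseteq\Lambda$ has determinant $\det\Lambda'/\det\Lambda_1\ge1$.

The projection of $\Lambda^*$ on $L$ is contained in $\Lambda_1^*$. A sublattice of $\Lambda_1^*$ with span $V$ has finite index in $\Lambda_1^*\cap V$, which is dual to the projection of $\Lambda_1$ on $V$. Its determinant is therefore at least $\det(\Lambda_1\cap V^\perp)/\det\Lambda_1\ge1$.

Theorem~\ref{thm:rm} applies to both projections. A projection does not increase norms, and it determines the coset.
\end{proof}

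\begin{lemma}\label{lem:int}
Fix an integer $B\ge1$. In time $2^{\cO(k^2\log 2k)}$ one can list dictionaries in $\R^k$ such that every integer matrix of rank $k\ge1$ with entries in $[-B,B]$ is covered by one of them. Each has $2^{\cO(k\log 2k)}$ vectors and $2^{\cO(\sqrt k\log^2 2k)}$ types, and its products are integers in $[-kB,kB]$.
\end{lemma}
\begin{proof}
\textbf{The list.} Let $\Delta=(kB)^k$. Enumerate the sublattices $\Lambda\subseteq\Z^k$ of index at most $\Delta$. By the Hermite normal form there are at most $\Delta^{2k}$ of them. Enumerate also the symmetric positive definite matrices $\Gamma$ with entries in $k^{-2}\Z\cap[-k^2,k^2]$. For each pair, set
\[
\cW=\{w\in\Lambda\cap[-B,B]^k:\ w^\top\Gamma w\le2kB^2\},\qquad
\cH=\{h\in\Lambda^*\cap[-1,1]^k:\ h^\top\Gamma^{-1}h\le2\}.
\]
The products are integers in $[-kB,kB]$. We have $|\cW|\le(2B+1)^k$. Since $\Lambda^*$ consists of at most $\Delta$ cosets of $\Z^k$, we have $|\cH|\le3^k\Delta$, and $\cH$ can be listed coset by coset. Among the subspaces spanned by at most $k$ differences of vectors of $\cW$, let $L$ be one with the fewest types in total. Exhaustive search finds it within the time bound.

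\textbf{The number of types.} Let $Q=(B\sqrt k)^{-1/2}\Gamma^{1/2}$ and $\gamma=2B\sqrt k$. Then $\|Qw\|^2\le\gamma$ on $\cW$, $\|Q^{-1}h\|^2\le\gamma$ on $\cH$, and $(Q\Lambda)^*=Q^{-1}\Lambda^*$. Apply Lemma~\ref{lem:split} to $Q\Lambda$ to obtain a subspace $L_1$. Put $L_0=Q^{-1}L_1$, so that $L_0^\perp=QL_1^\perp$. Then $\cW$ meets at most $\kappa(k,\gamma)$ cosets of $L_0$, and $\cH$ meets at most $\kappa(k,\gamma)$ cosets of $L_0^\perp$. Replace $L_0$ by the span of the differences of vectors of $\cW$ that it contains. This keeps the first count and does not increase the second. The new subspace is among those searched, so $L$ has at most $2\kappa(k,\gamma)=2^{\cO(\sqrt k\log^22k)}$ types.

\textbf{Covering.} Let $Y$ be as in the statement, and let $Z=Y(I,J)$ be a $k\times k$ submatrix with the largest absolute determinant. Put $w_i=Y(i,J)^\top$ and $h_j=Z^{-1}Y(I,j)$. Since $Y$ has rank $k$, we have $Y(i,j)=w_i^\top h_j$. By Cramer's rule, $h_j\in[-1,1]^k$. The lattice $\Lambda$ generated by the $w_i$ has index at most $|\det Z|\le\Delta$ in $\Z^k$, and $h_j\in\Lambda^*$.

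Let $K$ be the convex hull of the vectors $\pm h_j$, which include $\pm e_1,\dots,\pm e_k$. John's theorem for symmetric convex bodies~\cite{john} gives an ellipsoid $\mathcal E=\{h:h^\top\Gamma_0^{-1}h\le1\}$ with $K\subseteq\mathcal E\subseteq\sqrt k\,K$. Hence
\[
h_j^\top\Gamma_0^{-1}h_j\le1,\qquad w_i^\top\Gamma_0w_i=\max_{h\in\mathcal E}(w_i^\top h)^2\le kB^2 .
\]
The ellipsoid lies between the balls of radii $k^{-1/2}$ and $k$, so $k^{-1}I_k\preceq\Gamma_0\preceq k^2I_k$. Round the entries of $\Gamma_0$ symmetrically to the nearest multiples of $k^{-2}$. The error has spectral norm at most $1/(2k)$, so the result satisfies $\frac12\Gamma_0\preceq\Gamma\preceq\frac32\Gamma_0$. The dictionary of $(\Lambda,\Gamma)$ thus contains all $w_i$ and $h_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Choose a basis $\omega_1,\dots,\omega_D$ of the field $\mathbb F=\Q(\Sigma)$ over $\Q$ in which all elements of $\Sigma$ have integer coordinates, and let $B$ bound their absolute values. A matrix $Y$ with entries in $\Sigma\cup(-\Sigma)$ can be written as $\sum_l\omega_lY_l$, where the $Y_l$ have integer entries in $[-B,B]$. If $Y$ has rank at most $r$, then $Y(i,j)=u_i^\top v_j$ with $u_i,v_j\in\mathbb F^r$. The entry $Y_l(i,j)$ is a $\Q$-bilinear function of $u_i$ and $v_j$, so $Y_l$ has rank at most $Dr$.

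Take the lists of Lemma~\ref{lem:int} for all ranks up to $Dr$, together with the dictionary $(\{0\},\{0\},\R)$ for the zero matrix. For every choice of $D$ dictionaries $(\cW_l,\cH_l,L_l)$ among these, form
\[
\cW=\omega_1\cW_1\times\dots\times\omega_D\cW_D,\qquad \cH=\cH_1\times\dots\times\cH_D,\qquad L=L_1\times\dots\times L_D .
\]
Since $D$ is constant, there are $2^{\cO(r^2\log r)}$ such dictionaries. They have dimension $k\le D^2r$ and satisfy (D1) and (D2). One of them covers $Y$, say with vectors $w_i$ and $h_j$.

To obtain (D3), enumerate all subspaces $U$ and $V$ spanned by at most $k$ vectors of $\cW$ and of $\cH$, respectively. There are $2^{\cO(r^2\log r)}$ pairs. Keep $(\cW\cap U,\cH\cap V,L)$ whenever the inner product, restricted to $U\times V$, has rank at most $r$. When $U$ and $V$ are the spans of the $w_i$ and of the $h_j$, this rank equals the rank of $Y$. Hence one of the dictionaries kept covers $Y$.
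\end{proof}

\end{document}
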